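# Distributed Convex Optimization with Polynomially Fewer Messages on Every Network of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ agents that minimize a sum of private convex Lipschitz costs over a box, where each cost depends on a bounded number of variables owned by neighboring agents. To reach accuracy $\epsilon$ from distance $R$, accelerated first order methods send $O(\sqrt nR/\epsilon)$ messages per link. They send $O((LR^2/\epsilon)^{1/2})$ if the coupling costs are $L$-smooth, and $\tilde O(\kappa^{1/2})$ if the sum is also strongly convex with condition number $\kappa$. We give an event-triggered method that reduces these numbers, up to logarithmic factors and on every connected network, to $(\sqrt nR/\epsilon)^{1/2}$, $(LR^2/\epsilon)^{1/3}$ and $\kappa^{1/3}$. A message has logarithmically many bits and crosses a single link. The accuracy and the message bounds hold in expectation, and the latter are averages over the links. The method uses knowledge of the topology, concentrates computation at hubs, and may take more rounds than Nesterov's scheme. It applies to separable convex programs with sparse coupling constraints, such as the DC optimal power flow (DC-OPF) problem.

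**Keywords** distributed optimization · event-triggered communication · message complexity · accelerated methods · self-concordance · network decomposition · DC-OPF problem

## 1 Introduction

**Motivation.** Meinel, Ulbrich and Albrecht [15] introduced event-triggered communication into Nesterov's scheme [18] and into the proximal center algorithm [16]. They proved that the iteration complexities survive. In their power flow experiments, between a third and a half of the messages could be omitted within the accuracy bounds. Their analysis does not bound the number of events, and so it leaves open the question behind the experiments: can triggering lower the *order* of the communication, when agents talk only to their neighbors?

For smooth problems the number of rounds cannot be lowered in general, as Nesterov's tridiagonal quadratic on a path shows [17]; see also [2]. Any gain must therefore come from leaving most links silent most of the time. We show that a polynomial gain is possible on every network of bounded degree.

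Assume that each cost is convex and 1-Lipschitz on a unit box and depends on a bounded number of neighboring variables. Omitting logarithmic factors, Theorem 3.2.1 gives the following expected numbers of messages per link, averaged over the links, for expected accuracy $\epsilon$.

| coupling costs | accelerated methods [17, 18] | this paper |
|---|---|---|
| nonsmooth | $\sqrt nR/\epsilon$ | $(\sqrt nR/\epsilon)^{1/2}$ |
| $L$-smooth | $(LR^2/\epsilon)^{1/2}$ | $(LR^2/\epsilon)^{1/3}$ |
| $L$-smooth, strongly convex sum | $\kappa^{1/2}$ | $\kappa^{1/3}$ |

To our knowledge, these are the first bounds for general convex costs that improve the exponents in the middle column without a polynomial dependence on the diameter of the network.

The network is divided into clusters of radius $s$, so that roughly a fraction $1/s$ of the agents lie on a boundary. Each cluster has a hub that updates its variables. Boundary agents report periodically, and because they are few, few reports are needed. The difficulty lies in the interior. A general convex cost has no short description that could be sent to the hub, and consulting the interior agents once per boundary report would cancel the gain. Treating old information as an inexact oracle does not suffice either, since acceleration accumulates such errors [8].

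We let each interior agent give its hub a quadratic model whose curvature is deliberately too large. The model is renewed when the iterate leaves its region of validity. By then it overestimates the smoothed cost by a definite amount, so every renewal *lowers* the Lyapunov function of the accelerated scheme. As a result, an average interior agent is consulted only polylogarithmically often during the whole run.

The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan and Ye [10] and of Ghadiri et al. [12]. They minimize such sums with a nearly linear number of oracle calls, directed by one coordinator. On a network, routing these calls costs a factor of the diameter. Lazy gradient aggregation [7] also uses a coordinator, and its savings depend on the heterogeneity of the data. Message passing along clique trees [13] and other graph decompositions [9] exploits the topology in a different way.

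Several ingredients are borrowed. Clustering to save messages goes back to Awerbuch [4], and our random partition is Bartal's ball carving [5]. The two nested loops are a form of gradient sliding [14], built on the accelerated iteration of [3]. The smoothing relies on Bubeck and Eldan [6]. Lazy updates in a local norm are familiar from interior point methods [11]. That dissipation limits movement is the principle of dry friction [1], and the $\ell_1$ term in the gradient step of [15] is a friction of this kind.

**Contents.** In section 2 we construct the models and analyze one stage of the method for a fixed partition. In section 3 we choose the partitions and prove the message bounds. In section 4 we treat separable programs and the DC-OPF problem.

## 2 Accelerated scheme with event-triggered models

### 2.1 Problem and communication model

Let $G$ be a connected graph on $n\ge2$ agents, and let $N[i]$ consist of agent $i$ and its neighbors. We consider

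$$f^*=\min_{x\in Q}f(x),\qquad f(x)=\sum_{i=1}^n\big(f_i(x_{N[i]})+r_i(x_i)\big),\qquad Q=Q_1\times\dots\times Q_n. \tag{1}$$

We call the $2n$ functions $f_i$ and $r_i$ the *terms*, and we fix a minimizer $x^*$.

**Assumptions 2.1.1**

1. *Agent $i$ owns the block $x_i\in Q_i=[-1,1]^{d_i}$, where $d_i\ge1$ and $\sum_{j\in N[i]}d_j\le d$.*
2. *The terms $f_i$ and $r_i$ are known only to agent $i$. They are convex and 1-Lipschitz with respect to $\|\cdot\|_1$ on their boxes.*

In particular $|N[i]|\le d$, and the number of links lies between $n-1$ and $dn/2$. Every coordinate occurs in at most $d$ of the $f_i$, and hence in at most $2d$ terms. Constants in $O(\cdot)$ depend only on $d$, and $\|\cdot\|$ is the Euclidean norm.

For an accuracy $\epsilon\in(0,n]$ we put $\ell=\ln(3n/\epsilon)$. A *message* is a string of $O(\ell+\ln(n(2+L)))$ bits that crosses one link. Here $L$ is the smoothness constant of the $f_i$ if one is used, and $L=0$ otherwise. Forwarding a string along $s$ links counts as $s$ messages. The agents know $G$ and the parameters of the method, and they share random bits. Local computation is not charged.

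### 2.2 Quadratic models with excess curvature

Fix $\mu\in(0,1]$ and a term $\varphi$ on its box $B=[-1,1]^{d'}$, where $d'\le d$. Let

$$\varphi^*(p)=\max_{u\in B}\{\langle p,u\rangle-\varphi(u)\}.$$

The function $x\mapsto\min_{u\in B}\{\varphi(u)+\|x-u\|_1\}$ is a convex 1-Lipschitz extension of $\varphi$. Thus $\varphi$ has a subgradient in $B$ at every $x\in B$, and

$$\varphi(x)=\max_{p\in B}\{\langle p,x\rangle-\varphi^*(p)\}\qquad\text{for }x\in B. \tag{2}$$

We smooth this maximum by setting

$$F(x)=\mu\ln\left(2^{-d'}\int_B\exp\frac{\langle p,x\rangle-\varphi^*(p)}{\mu}\,dp\right),\qquad x\in\mathbb R^{d'}.$$

**Lemma 2.2.1** *The function $F$ has the following properties.*

*(i) $\varphi-d\mu(4+\ln(1/\mu))\le F\le\varphi$ on $B$.*

*(ii) $\|\nabla F\|_\infty\le1$ and $0\prec\nabla^2F\preceq(d/\mu)I$.*

*(iii) For points $a,x$, let $\nu_0(x)^2=(x-a)^T\nabla^2F(a)(x-a)/\mu$. Then*

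$$\mu\big(\nu_0(x)-\ln(1+\nu_0(x))\big)\le F(x)-F(a)-\langle\nabla F(a),x-a\rangle\le\tfrac23\mu\,\nu_0(x)^2,$$

*where the upper bound requires $\nu_0(x)\le1/4$.*

*Proof* The upper bound in (i) follows from (2). Let $p_0$ attain the maximum in (2). The function maximized there is 2-Lipschitz in $\|\cdot\|_1$. It is therefore at least $\varphi(x)-4d\mu$ on the set $p_0+\mu(B-p_0)\subseteq B$, which has volume $(2\mu)^{d'}$. This gives the lower bound.

Let $p$ be a random vector in $B$ with density proportional to the integrand. Then $\nabla F(x)=\mathbb Ep$ and $\nabla^2F(x)=\operatorname{Cov}(p)/\mu$, which proves (ii).

The density of $p$ is log-concave. Hence $Z=\langle p-\mathbb Ep,h\rangle/\mu$ is a centered log-concave random variable for every $h\neq0$. Such variables satisfy $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ by [6, Lemma 2]. Now $\mathbb EZ^2$ and $\mathbb EZ^3$ are the second and third derivatives of $F/\mu$ in direction $h$, so $F/\mu$ is standard self-concordant.

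By [17, Theorems 4.1.7 and 4.1.8], the linearization error of such a function is at least $\nu_0-\ln(1+\nu_0)$. For $\nu_0<1$ it is at most

$$-\nu_0-\ln(1-\nu_0)\le\frac{\nu_0^2}{2(1-\nu_0)}.$$

This proves (iii). □

Put $\theta=10^{-3}$. To *round* a point means to move each coordinate to a nearest point of a fixed dyadic grid in $[-1,1]$, whose spacing lies between $\mu/(100d)$ and $\mu/(50d)$.

To *request a model at $x\in B$*, one sends the rounded point $a$ to the agent holding $\varphi$. The agent returns a vector $\hat p$ and a symmetric matrix $H$ with

$$\|\hat p-\nabla F(a)\|_\infty\le\frac{\theta\mu}{2d},\qquad \frac{\nabla^2F(a)}\mu\preceq H\preceq\frac{\nabla^2F(a)}\mu+\frac{\theta}{4d}I .$$

By Lemma 2.2.1(ii), the request and the reply need $O(\ln(2/\mu))$ bits. The *model* and its *deviation* are

$$U(x)=F(a)+\langle\hat p,x-a\rangle+\mu\,\nu(x)^2,\qquad \nu(x)=\sqrt{(x-a)^TH(x-a)} .$$

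The quadratic part is about twice that of the Taylor expansion. The constant $F(a)$ is used only in the analysis. For all $x\in B$ we have

$$|\langle\hat p-\nabla F(a),x-a\rangle|\le\theta\mu,\qquad \nu_0(x)^2\le\nu(x)^2\le\nu_0(x)^2+\theta. \tag{3}$$

**Lemma 2.2.2** *For $x,y,u\in B$ the following hold.*

*(i) $|\nu(x)-\nu(y)|\le\sqrt2\,d\,\|x-y\|_\infty/\mu$ and $0\preceq\nabla^2U\preceq(4d/\mu)I$.*

*(ii) If the model was requested at $x$, then $\nu(x)^2\le\theta$ and $U(x)\le F(x)+2\theta\mu$.*

*(iii) If $\nu(x)\le1/4$, then $U(x)\ge F(x)+\mu(\nu(x)^2/3-\theta)$.*

*(iv) If $\nu(y)\le1/4$, then $U(y)+\langle\nabla U(y),u-y\rangle\le\varphi(u)+\mu$.*

*Proof* Part (i) follows from $0\prec H\preceq(2d/\mu^2)I$. In (ii), part (i) gives $\nu(x)^2\le2/2500\le\theta$, and the second claim follows from (3) and the convexity of $F$. Part (iii) follows from (3) and the upper bound in Lemma 2.2.1(iii).

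For (iv), the Cauchy–Schwarz inequality and (3) yield

$$\begin{aligned}U(y)+\langle\nabla U(y),u-y\rangle&=F(a)+\langle\hat p,u-a\rangle+2\mu(y-a)^TH(u-a)-\mu\nu(y)^2\\&\le F(a)+\langle\nabla F(a),u-a\rangle+\theta\mu+\tfrac\mu2\big(\nu_0(u)+\sqrt\theta\big).\end{aligned}$$

For every $\tau\ge0$ we have $\tau/2\le\tau-\ln(1+\tau)+1/5$. The lower bound in Lemma 2.2.1(iii) therefore bounds the last expression by $F(u)+\mu\le\varphi(u)+\mu$. □

Part (iv) holds for every $u\in B$, however far it is from $a$. An old model can thus be used in the comparison with $x^*$ without consulting the agent.

### 2.3 One stage of the distributed method

Suppose that the agents are partitioned into clusters. Each cluster has a spanning tree of depth at most $s$, whose root is its *hub*. Let $\partial$ be the set of agents with a neighbor in another cluster, and let $b=|\partial|$. Let $P$ be the coordinate projection onto the blocks $x_j$ with $j\in\bigcup_{i\in\partial}N[i]$.

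The terms $f_i$ with $i\in\partial$ are called *periodic*. All other terms, including every $r_i$, are called *triggered*. A triggered term depends only on blocks of its own cluster. We write $\mathcal I(x)$ for the sum of the triggered terms.

Each periodic term is replaced by a convex function $\tilde f_i$ with $\rho$-Lipschitz gradient and $f_i-\sigma\le\tilde f_i\le f_i$. There are two choices.

- If the $f_i$ have $L$-Lipschitz gradients, we may take $\tilde f_i=f_i$, $\rho=L$ and $\sigma=0$.
- In general, we subtract $\|p\|^2/(2\rho)$ inside the maximum (2). This is Nesterov's smoothing [18]. It works for every $\rho>0$, with $\sigma=d/(2\rho)$.

The sum $S=\sum_{i\in\partial}\tilde f_i$ satisfies

$$S(x)\le S(z)+\langle\nabla S(z),x-z\rangle+\frac{d\rho}2\|P(x-z)\|^2\qquad\text{for }x,z\in Q. \tag{4}$$

Given $\mu\in(0,1]$ and an integer $K\ge1$, set

$$m=\left\lceil\frac{60d}{\mu K}\right\rceil,\qquad T=mK,\qquad A_t=T+t,\qquad \omega=\frac{8d^2}{\mu T},\qquad\gamma=\frac{d\rho}{K}.$$

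The stage starts from two points $x^0,w^0\in Q$, whose entries have $O(\ln(2/\mu))$ bits.

**Algorithm 2.3.1 (Stage)** *The agents send their blocks of $x^0$ and $w^0$ to their hubs. The hubs set $v^0=x^0$ and request models at $x^0$ for all triggered terms. For $k=0,\dots,3K-1$ they do:*

1. *Set $z^k=(A_{km}x^{km}+mw^k)/A_{(k+1)m}$. Obtain from each $i\in\partial$ an approximation of $\nabla\tilde f_i(z^k)$ with $\ell_1$ error at most $\mu$. Let $c^k$ be the sum of these vectors.*
2. *For $t=km,\dots,(k+1)m-1$:*

   *(a) For each triggered term with $\nu(x^t)\ge1/5$, request a new model at $x^t$. Each such request is an event. Let $U^t$ be the sum of the current models.*

   *(b) Set $y^t=(A_tx^t+v^t)/A_{t+1}$ and $g^t=\nabla U^t(y^t)$.*

   *(c) Find*
   $$v^{t+1}=\arg\min_{v\in Q}\Big\{\langle g^t+c^k,v\rangle+\frac\omega2\|v-v^t\|^2+\frac\gamma2\|P(v-w^k)\|^2\Big\}.$$

   *(d) Set $x^{t+1}=(A_tx^t+v^{t+1})/A_{t+1}$.*
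3. *Set $w^{k+1}=\frac1m\sum_{t=km}^{(k+1)m-1}v^{t+1}$.*

*Finally, the hubs round $x^{3T}$ to a point $x^+$ and return its blocks to their owners.*

All iterates lie in $Q$. Step 2(c) splits into scalar problems with closed form solutions, and each hub computes only the blocks of its own cluster. Different clusters interact only in step 1.

In that step, agent $i\in\partial$ receives the blocks of $z^k_{N[i]}$ from at most $d$ hubs, each within distance $s+1$. It returns the corresponding blocks of its gradient. Since this gradient is bounded and $\rho$-Lipschitz, $O(\ln((2+\rho)/\mu))$ bits per entry suffice in both directions. Addresses take $O(\ln n)$ bits.

**Lemma 2.3.2** *For $0\le t<3T$, the models in $U^t$ have deviation at most $1/4$ at both $y^t$ and $x^{t+1}$. If $E_t$ events occur in iteration $t$, then $E_0=0$ and*

$$U^t(x^t)\le U^{t-1}(x^t)-\frac{\mu E_t}{100}\qquad\text{for }t\ge1.$$

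*Proof* After step 2(a), all deviations at $x^t$ are below $1/5$ by Lemma 2.2.2(ii). The same part of that lemma gives $E_0=0$. The points $y^t$ and $x^{t+1}$ are within $2/T\le\mu/(30d)$ of $x^t$ in the maximum norm. By Lemma 2.2.2(i), passing to either point raises a deviation by less than $1/20$. This proves the first claim.

Consequently, a model that is replaced in iteration $t$ has $1/5\le\nu(x^t)\le1/4$. By Lemma 2.2.2(iii), its value at $x^t$ is at least $F(x^t)+\mu(1/75-\theta)$. The value of its successor is at most $F(x^t)+2\theta\mu$. The difference is at least $\mu(1/75-3\theta)>\mu/100$. □

We can now bound the error and the number of events by a single inequality.

**Theorem 2.3.3** *Under Assumptions 2.1.1, let $E$ be the total number of events in Algorithm 2.3.1. Then*

$$f(x^+)-f^*+\frac{\mu E}{400}\le\frac{f(x^0)-f^*}4+dn\mu\Big(12+2\ln\frac1\mu\Big)+b\sigma+\frac{d\rho\,\|P(w^0-x^*)\|^2}{8K^2}. \tag{5}$$

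*The stage makes $O((s+1)(n+E+bK))$ transmissions over single links, each of $O(\ln(n(2+\rho)/\mu))$ bits.*

*Proof* The count of transmissions follows from the description above. To prove (5), write $u=x^*$.

*The triggered terms.* By Lemma 2.2.2(i), $U^t$ is convex with Hessian at most $(8d^2/\mu)I=\omega TI$. Moreover, $x^{t+1}-y^t=(v^{t+1}-v^t)/A_{t+1}$ and $A_{t+1}\ge T$. Therefore

$$\begin{aligned}A_{t+1}U^t(x^{t+1})&\le A_{t+1}\big[U^t(y^t)+\langle g^t,x^{t+1}-y^t\rangle\big]+\frac\omega2\|v^{t+1}-v^t\|^2\\&=A_t\big[U^t(y^t)+\langle g^t,x^t-y^t\rangle\big]+\big[U^t(y^t)+\langle g^t,u-y^t\rangle\big]\\&\qquad+\langle g^t,v^{t+1}-u\rangle+\frac\omega2\|v^{t+1}-v^t\|^2.\end{aligned}$$

In the last expression, the first bracket is at most $U^t(x^t)$ by convexity. The second is at most $\mathcal I(u)+2n\mu$ by Lemmas 2.2.2(iv) and 2.3.2. With the convention $U^{-1}=U^0$, Lemma 2.3.2 now gives

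$$\begin{aligned}&A_{t+1}U^t(x^{t+1})-A_tU^{t-1}(x^t)+\frac{T\mu E_t}{100}\\&\qquad\le\mathcal I(u)+2n\mu+\langle g^t,v^{t+1}-u\rangle+\frac\omega2\|v^{t+1}-v^t\|^2.\end{aligned} \tag{6}$$

*The periodic terms.* Steps 2(d) and 3 imply $A_{(k+1)m}x^{(k+1)m}=A_{km}x^{km}+mw^{k+1}$. Hence

$$x^{(k+1)m}-z^k=\frac{m(w^{k+1}-w^k)}{A_{(k+1)m}}.$$

We repeat the preceding computation with (4), using $d\rho m^2/T=\gamma m$. Since $\|c^k-\nabla S(z^k)\|_1\le n\mu$ and $\|w^{k+1}-u\|_\infty\le2$, we obtain

$$\begin{aligned}&A_{(k+1)m}S(x^{(k+1)m})-A_{km}S(x^{km})\\&\qquad\le m\big(S(u)+2n\mu\big)+m\langle c^k,w^{k+1}-u\rangle+\frac{\gamma m}2\|P(w^{k+1}-w^k)\|^2.\end{aligned} \tag{7}$$

*The projection step.* The optimality condition of step 2(c) yields

$$\begin{aligned}\langle g^t+c^k,v^{t+1}-u\rangle\le{}&\frac\omega2\big(\|v^t-u\|^2-\|v^{t+1}-u\|^2-\|v^{t+1}-v^t\|^2\big)\\&+\frac\gamma2\big(\|P(w^k-u)\|^2-\|P(v^{t+1}-u)\|^2-\|P(v^{t+1}-w^k)\|^2\big).\end{aligned}$$

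Sum this over $t=km,\dots,(k+1)m-1$, and apply Jensen's inequality to the last two squares. This gives

$$\begin{aligned}&\sum_t\Big(\langle g^t,v^{t+1}-u\rangle+\frac\omega2\|v^{t+1}-v^t\|^2\Big)+m\langle c^k,w^{k+1}-u\rangle+\frac{\gamma m}2\|P(w^{k+1}-w^k)\|^2\\&\qquad\le D_k-D_{k+1},\end{aligned} \tag{8}$$

where

$$D_k=\frac\omega2\|v^{km}-u\|^2+\frac{\gamma m}2\|P(w^k-u)\|^2.$$

*Summation.* We add (6) over all $t$ and (7) over all $k$, and we insert (8). Since $A_0=T$, $A_{3T}=4T$ and $\mathcal I+S\le f$, it follows that

$$4T\,(U^{3T-1}+S)(x^{3T})+\frac{T\mu E}{100}\le T\,(U^0+S)(x^0)+3T(f^*+4n\mu)+D_0. \tag{9}$$

Lemmas 2.2.1(i), 2.2.2(ii), 2.2.2(iii) and 2.3.2 give

$$\begin{aligned}(U^0+S)(x^0)&\le f(x^0)+4n\theta\mu,\\(U^{3T-1}+S)(x^{3T})&\ge f(x^{3T})-2n\big(d\mu(4+\ln(1/\mu))+\theta\mu\big)-b\sigma.\end{aligned}$$

From $\|v^0-u\|^2\le4dn$ and $T\ge60d/\mu$ we get

$$\frac{D_0}{4T}\le\frac{dn\mu}{900}+\frac{d\rho\,\|P(w^0-u)\|^2}{8K^2}.$$

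Finally, rounding changes each term by at most $\mu/50$, so $f(x^+)\le f(x^{3T})+n\mu/25$. Dividing (9) by $4T$ and inserting these four bounds proves (5). □

The number $K$ enters (5) only through the distance to $x^*$ in the boundary coordinates. It does not multiply the number of events. These two facts produce the saving.

## 3 Message complexity on arbitrary networks

### 3.1 Random partitions

The following construction is standard [5]. We include the short proof.

**Lemma 3.1.1** *For every $\beta\in(0,1]$ there is a random partition into clusters with spanning trees of depth at most $s=\lceil2\ln(2n)/\beta\rceil$, such that each link joins different clusters with probability at most $\beta$. For this partition and every fixed vector $h$,*

$$\mathbb Eb\le d\beta n,\qquad\mathbb E\|Ph\|^2\le d^2\beta\|h\|^2. \tag{10}$$

*Proof* Draw independent radii $\varrho_1,\dots,\varrho_n$ with $\Pr(\varrho_j\ge k)=(1-\beta/2)^k$ for $k=0,1,\dots$. In step $j$, make the first remaining agent a hub, and remove the ball of radius $\varrho_j$ around it in the remaining graph. Stop when no agent remains.

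Consider the first ball that contains an endpoint of a given link. The distances of the two endpoints from its hub differ by at most one. Given that the radius reaches the nearer endpoint, it stops there with probability $\beta/2$. Thus the link is cut with probability at most $\beta/2$.

All radii are at most $s$ with probability at least $1/2$. We condition on this event, which at most doubles the probability of a cut. An agent then belongs to $\partial$ with probability at most $d\beta$, and a block is kept by $P$ with probability at most $d^2\beta$. This proves (10). □

### 3.2 The complete method

We distinguish three cases. In the first two, a bound $R\ge\|x^*\|$ is known; the choice $R=\sqrt{dn}$ is always valid.

**(A)** No further assumption is made. Put $M=\max\{1,\sqrt nR/\epsilon\}$ and $q=1/2$.

**(B)** Each $f_i$ has an $L$-Lipschitz gradient on its box. Put $M=\max\{1,LR^2/\epsilon\}$ and $q=1/3$.

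**(C)** Each $f_i$ has an $L$-Lipschitz gradient on its box, and $f$ is $\alpha$-strongly convex on $Q$. Put $\kappa=L/\alpha$, $M=\max\{1,\kappa\}$ and $q=1/3$.

The terms $r_i$ may be nonsmooth in all three cases. Set $\beta=M^{-q}$. In case (A) we smooth the periodic terms and take

$$\rho=8d^2\beta n/\epsilon,\qquad K=\lceil4d^{5/2}\beta M\rceil.$$

In cases (B) and (C) we leave them unchanged and take

$$\rho=L,\qquad K=\lceil(2d^3\beta M)^{1/2}\rceil.$$

In every case $K=O(M^q)$, and so $K\beta=O(1)$. Let $J$ be the smallest nonnegative integer with $8dn(12+2J)2^{-J}\le\epsilon$.

**Algorithm** *Start with $x=0$. For $j=0,\dots,J$ do:*

1. *Draw a new, independent partition according to Lemma 3.1.1.*
2. *Run Algorithm 2.3.1 with $\mu=2^{-j}$ and $x^0=x$. Use $w^0=0$ in cases (A) and (B), and $w^0=x$ in case (C).*
3. *Set $x=x^+$.*

**Theorem 3.2.1** *Let Assumptions 2.1.1 hold and let $0<\epsilon\le n$. In each of the cases (A), (B) and (C), the method returns $x\in Q$ with*

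$$\mathbb Ef(x)-f^*\le\epsilon.$$

*In the communication model of subsection 2.1, the expected total number of messages is*

$$O\big(n\,M^{q}\,\ell^2\ln n\big).$$

*The expected average per link is therefore $O(M^q\ell^2\ln n)$. The constants depend only on $d$.*

*Proof* Put $\delta_j=8dn(12+2J)2^{-j}$. Since $\epsilon\le n$, we have $J\ge1$. The minimality of $J$ gives $\epsilon/2<\delta_J\le\epsilon$ and $J=O(\ell)$.

Let $\Delta_j$ be the expectation of $f(x)-f^*$ after stage $j$, and let $\bar E_j$ be the expected number of events in that stage. Initially, $\Delta_{-1}=f(0)-f^*\le2dn\le\delta_{-1}$. We prove by induction that

$$\Delta_j+\frac{2^{-j}\bar E_j}{400}\le\delta_j\qquad\text{for }j=0,\dots,J. \tag{11}$$

Take expectations in (5). The first term on the right is at most $\delta_{j-1}/4=\delta_j/2$. The second is at most $\delta_j/8$. It remains to bound the expectation $W$ of the last two terms by $\delta_j/4$.

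In case (A), inequality (10) gives

$$W\le d\beta n\,\frac d{2\rho}+\frac{d^3\rho\beta R^2}{8K^2}\le\frac\epsilon{16}+\frac{d^5\beta^2M^2\epsilon}{K^2}\le\frac\epsilon8\le\frac{\delta_j}4 .$$

In case (B) we have $\sigma=0$, and

$$W\le\frac{d^3\beta LR^2}{8K^2}\le\frac\epsilon{16}\le\frac{\delta_j}4.$$

In case (C), again $\sigma=0$. The partition is independent of $x^0$, and strong convexity gives $\|x^0-x^*\|^2\le2(f(x^0)-f^*)/\alpha$. Hence

$$W\le\frac{d^3\beta L}{8K^2}\cdot\frac{2\Delta_{j-1}}\alpha\le\frac{\Delta_{j-1}}8\le\frac{\delta_j}4 .$$

This proves (11). Taking $j=J$ gives the accuracy. Since $\Delta_j\ge0$, inequality (11) also gives

$$\bar E_j\le3200\,dn(12+2J)=O(n\ell).$$

Every transmission fits into a message, because $\ln(1/\mu)=O(\ell)$ and $\rho$ is either $L$ or $O(n/\epsilon)$. By Theorem 2.3.3 and Lemma 3.1.1, the expected number of messages in one stage is

$$O\Big(\frac{\ln n}{\beta}\,(n+n\ell+K\beta n)\Big)=O(nM^q\ell\ln n).$$

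There are $O(\ell)$ stages. □

**Remark 3.2.2**

*(i) In cases (A) and (B) with $R=\sqrt{dn}$, no randomness is needed. Some outcome of Lemma 3.1.1 cuts at most a fraction $\beta$ of the links. For this partition, $b\le d\beta n$ and $\|Px^*\|^2\le db\le d^2\beta R^2$. If it is used in every stage, the proof gives both bounds deterministically.*

*(ii) Each hub performs $O(\ell(n/\epsilon+M^q))$ iterations in total. If a link can carry several messages at once, an iteration takes $O(M^q\ln n)$ rounds. The saving in messages may thus cost time. Links near a hub may also carry far more than the average load.*

*(iii) If the whole network is one cluster, then $b=0$ and $P=0$, and the same proof gives $O(\ell^2\operatorname{diam}G)$ messages per link on average. Up to logarithms, this is what routing the oracle calls of [10, 12] achieves. Theorem 3.2.1 improves on it when the diameter is large compared with $M^q\ln n$.*

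## 4 Application to separable programs and the DC optimal power flow problem

We return to the problem class of [15, 16]:

$$\Phi^*=\min_{\xi_i\in X_i}\Big\{\sum_{i=1}^n\Phi_i(\xi_i)\ :\ C\xi=h,\ C'\xi\le h'\Big\}. \tag{12}$$

Here $X_i\subseteq Q_i$ is compact and convex, and $\Phi_i$ is continuous and convex. Both are private to agent $i$. We measure infeasibility by

$$V(\xi)=\|C\xi-h\|_1+\|[C'\xi-h']^+\|_1 .$$

**Corollary 4.0.1** *Let part 1 of Assumptions 2.1.1 hold. Suppose that every constraint row is held by an agent $i$, involves only the blocks in $N[i]$, and has coefficients in $[-1,1]$. Suppose also that each agent holds at most $d$ rows, and that the Lagrangian of (12) has a saddle point whose multipliers are bounded in absolute value by a known $Y>0$.*

*Then for $0<\epsilon\le nY$ the agents can deterministically compute $\xi_i\in X_i$ with*

$$\Big|\sum_{i=1}^n\Phi_i(\xi_i)-\Phi^*\Big|\le\epsilon,\qquad V(\xi)\le\frac\epsilon Y,$$

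*using on average $O\big((nY/\epsilon)^{1/2}\ln^2(3nY/\epsilon)\ln n\big)$ messages per link, each of $O(\ln n+\ln(3nY/\epsilon))$ bits.*

*Proof* Let $f_i$ be $2Y$ times the violation of the rows held by agent $i$, so that $\sum_if_i=2YV$. Each coordinate occurs in at most $d^2$ rows. Hence this sum, and each $f_i$, is $\Gamma$-Lipschitz in $\|\cdot\|_1$ with $\Gamma=2d^2Y$. Define

$$r_i(x_i)=\min_{\xi_i\in X_i}\{\Phi_i(\xi_i)+\Gamma\|x_i-\xi_i\|_1\}.$$

These functions are convex and $\Gamma$-Lipschitz. Evaluating $f$ at a solution of (12) shows that $f^*\le\Phi^*$.

Apply case (A) of Theorem 3.2.1, in the form of Remark 3.2.2(i), to $f/\Gamma$ with accuracy $\epsilon/\Gamma$. Then $M=O(nY/\epsilon)$, which gives the message bound. Let $x$ be the output, and let agent $i$ choose a point $\xi_i$ that attains $r_i(x_i)$. By the Lipschitz bound for $2YV$,

$$\sum_i\Phi_i(\xi_i)+2YV(\xi)\le f(x)\le\Phi^*+\epsilon.$$

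The saddle point property gives $\sum_i\Phi_i(\xi_i)\ge\Phi^*-YV(\xi)$. The two inequalities together imply both estimates. □

For comparison, smoothing every $f_i$ and running Nesterov's scheme gives the bound $O(nY/\epsilon)$ per link for the same accuracy.

In the DC-OPF problem of [15], the agent at bus $i$ owns its generation $P_i^g$ and its phase angle $\theta_i$. It holds the balance equation of its bus, and the two limits of each line are assigned to one of the line's endpoints. If every bus has at most $\eta$ lines, we may take $d=2(\eta+1)$. After the variables and rows are scaled, Corollary 4.0.1 applies to every feasible instance with a known multiplier bound. The generation costs may be arbitrary continuous convex functions, and all messages travel along transmission lines.

### 4.1 Conclusions

For convex Lipschitz costs of bounded local dimension, event-triggered communication lowers the total number of messages by a polynomial factor, up to logarithms, compared with the bounds for accelerated first order methods. This holds on every connected network of bounded degree, with all messages sent between neighbors.

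The result concerns orders of magnitude. The constants are large, and we have made no numerical experiments. We have not proved that the exponents $1/2$ and $1/3$ are optimal. It also remains open whether they can be attained on every individual link, or within the number of rounds of Nesterov's scheme.
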